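# Restricting the Iterative Bayesian Update to the Reported Values, and a Pólya Threshold for Privacy Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative Bayesian update (IBU) computes a maximum likelihood estimate of the distribution behind locally sanitized data. A natural shortcut runs it only on the values that some user has reported. We ask for which mechanisms this shortcut is always exact, and call them *anchored*. We show that they are the mechanisms satisfying the maximum principle of potential theory, and that they can be recognized in polynomial time. We then determine the price of anchoring for additive noise on $\mathbb Z^d$ with privacy level $\epsilon$ between adjacent cells. On the line it is free. In the plane the noise must be exponential in $1/\epsilon$, and for noise with the symmetries of the grid the least expected displacement is $e^{(\pi+o(1))/(2\epsilon)}$. For $d\ge3$, anchored noise with these symmetries exists if and only if $e^{-\epsilon}$ is below Pólya's return probability, which for $d=3$ means $\epsilon>1.077\ldots$

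## I. Introduction

In the local model of privacy, each user perturbs her own datum and the collector sees only the noisy reports. A standard way to recover the distribution of the data is the iterative Bayesian update (IBU) [2], [3], which computes a maximum likelihood estimate (MLE). The IBU keeps one number for every possible secret. This is expensive when the secrets are the cells of a fine map, and impossible when the map is unbounded.

An obvious remedy is to keep only the values that have been reported. This happens implicitly when the IBU starts from the empirical distribution, as in [3], [4], since a value of probability zero is never revived.

ElSalamouny and Palamidessi [1] meet this restriction twice. In their Section VII they advise against the empirical start unless every value has been reported. In their Section VIII they take the set of reported values as the space of secrets, and prove that the MLE on that set is unique for $k$-ary randomized response ($k$-RR) and for the linear geometric mechanisms. The planar geometric mechanism, which is central to their experiments, is absent from that list. This suggests our question:

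> For which mechanisms is an MLE on the reported values always an MLE on the whole space, and can a location privacy mechanism be one of them?

The closest results give sufficient conditions. For $k$-RR the MLE can be computed explicitly [7]. For particular mechanisms on infinite alphabets, [5] identifies finite "likely subsets" on which the IBU can be run. Xiong, Ju and Rao [6] prove that the MLE is supported on the observations for Laplace noise on the line, and for other one-dimensional kernels that are decreasing and strictly convex on each side of the origin. We know of no characterization, and of no lower bound on the noise that the property requires.

One might expect that some good planar mechanism has the property too. We prove that, among additive mechanisms, none does. The best possible behavior is governed by the recurrence of the simple random walk, as Table I shows.

**Table I.** Least expected displacement of $\epsilon$-private additive noise on $\mathbb Z^d$ with the symmetries of the grid, as $\epsilon\to0$.

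| Dimension | No constraint | MLE on the reported values |
|---|---|---|
| $1$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| $2$ | $\Theta(1/\epsilon)$ | $e^{(\pi+o(1))/(2\epsilon)}$ |
| $3$ | $\Theta(1/\epsilon)$ | impossible for $\epsilon\le1.077\ldots$ |

### A. Contributions

- We characterize the mechanisms for which the restriction is always exact, and give a polynomial-time test.
- For additive noise with the symmetries of the grid, we find in every dimension the exact range of privacy levels at which the property is attainable.
- For such noise in the plane, we determine the largest probability of reporting the true cell up to a constant factor. An explicit geo-indistinguishable mechanism attains it.
- Without any symmetry, we prove the same threshold and the same exponent up to constant factors.
- For radial noise in the continuous plane, we show that an MLE within distance $r$ of the reports costs a displacement of $r\,e^{\Theta(1/(\epsilon r))}$ as $\epsilon r\to0$.

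### B. Structure of the paper

Section II fixes the notation, and Section III gives two motivating examples. Section IV characterizes anchored mechanisms. Section V determines their price on grids, and Section VI treats neighborhoods of the reports. Section VII discusses further related work and Section VIII concludes. The proofs are in the appendix.

## II. Preliminaries

### A. Maximum likelihood and the IBU

Let $\mathcal X$ be a countable space of secrets and $\mathcal Z\subseteq\mathcal X$ the set of possible reports. A mechanism is a stochastic matrix $A=[a_{xz}]$ on $\mathcal X\times\mathcal Z$. We assume that all entries are positive, as local differential privacy and geo-indistinguishability require.

Given finitely many reports, let $q$ be their empirical distribution. Its support $S$ is the set of *reported values*. An MLE is a distribution $\theta$ on $\mathcal X$ that maximizes
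$$L(\theta)=\sum_{z\in S}q_z\log(\theta A)_z .$$
For a nonzero, finitely supported $\mu:\mathcal Z\to[0,\infty)$, the *potential* of $\mu$ is
$$U_\mu(x)=\sum_z a_{xz}\mu_z .$$
The IBU is the iteration $\theta^{t+1}_x=\theta^t_x\,U_{\mu^t}(x)$, where $\mu^t_z=q_z/(\theta^tA)_z$. If $\theta^0$ has finite support $T$, then $L(\theta^t)$ converges to the maximum of $L$ over the distributions on $T$ [11], [1, Theorem 5].

### B. Additive mechanisms

A *noise* on $\mathbb Z^d$ is a positive probability distribution $f$, identified with the mechanism $a_{xz}=f(z-x)$. Its *expected displacement* is $\sum_x|x|f(x)$, where $|\cdot|$ is the Euclidean norm.

Let $\mathcal N$ be the set of the $2d$ neighbors of the origin. The noise is *$\epsilon$-private* if
$$f(x)\le e^{\epsilon}f(x+\mathbf e)\qquad\text{for all }x\in\mathbb Z^d,\ \mathbf e\in\mathcal N .$$
It is *$\epsilon$-geo-indistinguishable* [8] if it satisfies the stronger condition $f(x)\le e^{\epsilon|x-y|}f(y)$ for all $x,y$. Thus $\epsilon>0$ is measured per cell. The noise is *isotropic* if it is invariant under permutations and sign changes of the coordinates.

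### C. The simple random walk

Let $s_n(x)$ be the probability that the simple random walk on $\mathbb Z^d$ moves by $x$ in $n$ steps. Put $G_\lambda(x)=\sum_{n\ge0}\lambda^ns_n(x)$, and let $p_d$ be the probability that the walk ever returns to its start. We use the following classical facts [12].

- (Pólya) $p_1=p_2=1$, while $p_d<1$ and $G_1(0)=1/(1-p_d)$ for $d\ge3$. Numerically, $p_3=0.3405\ldots$
- For $d=2$, $\max_xs_k(x)=\big(\binom{k}{\lfloor k/2\rfloor}2^{-k}\big)^2\le 1/k$. Also $s_{2k}(0)\le\frac1{\pi k}$ and $s_{2k}(0)=\frac1{\pi k}+O(k^{-2})$.
- For $d=2$ and $\lambda\uparrow1$, the difference $G_\lambda(0)-G_\lambda(x)$ tends to $1$, $4/\pi$ and $8/\pi-1$ for $x=(1,0)$, $(1,1)$ and $(2,1)$ respectively.

The symbols $c,C,\epsilon_0$ denote positive absolute constants, which may change from line to line. A subscript $d$ allows dependence on the dimension.

## III. Revisiting the restriction to the reported values

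### A. Full support may not be needed

Under $k$-RR, all off-diagonal entries of $A$ are equal and the diagonal ones are larger. Moving mass from an unreported value to a reported one therefore raises one term of $L$ and changes no other. So the start $\theta^0=q$ reaches the maximum likelihood however few values have been reported.

### B. The MLE may avoid every reported value

Take the planar geometric mechanism [9] with $f(x)\propto e^{-|x|/2}$. This is the privacy level per cell in the Gowalla experiment of [1, Section IX-B]. Suppose that four users report the four neighbors of the origin. Jensen's inequality gives, for every $\theta$,
$$L(\theta)-L(\delta_0)\le\log\sum_x\theta_xU(x),\qquad U(x)=\frac14\sum_{z\in\mathcal N}e^{(1-|x-z|)/2}.$$
At a reported cell, $U=\frac14(e^{1/2}+2e^{(1-\sqrt2)/2}+e^{-1/2})<0.98$. Any other nonzero cell is at distance at least $1$ from all four reports and farther from one of them, so $U<1$ there too.

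Hence the unique MLE is $\delta_0$, the point mass on a cell that nobody reported. Truncating the mechanism does not help, since it leaves the columns of interior cells unchanged.

## IV. Anchored mechanisms

**Definition 1.** A mechanism is *anchored* if, for every finite collection of reports, some MLE is supported on the reported values.

### A. Characterization

**Theorem 1 (Maximum principle).** *The following are equivalent.*

1. *$A$ is anchored.*
2. *For every collection of reports, the IBU started at $q$ satisfies $L(\theta^t)\to\sup L$.*
3. *Every potential $U_\mu$ attains its supremum over $\mathcal X$ on the support of $\mu$.*
4. *For every nonempty finite $S\subseteq\mathcal Z$ and every $x\in\mathcal X$, there is a distribution $\nu$ on $S$ with $(\nu A)_z\ge a_{xz}$ for all $z\in S$.*

The proof uses only that the columns are positive and bounded. Condition 3 is preserved when columns are rescaled, and when both secrets and reports are restricted to a subset of $\mathcal Z$.

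### B. Deciding whether a mechanism is anchored

Let $\mathcal X=\mathcal Z$ be finite. Condition 4 involves exponentially many sets $S$, but linearly many suffice if they are chosen adaptively.

Call a nonempty set $B\subseteq\mathcal X$ a *block* if the rows indexed by $B$ agree on all columns outside $B$. Singletons are blocks. A *certificate* for a block $B\ne\mathcal X$ is a distribution $\nu^B$ on $\mathcal X\setminus B$ such that $(\nu^BA)_z\ge a_{xz}$ for all $x\in B$ and $z\notin B$. Finding one is a linear program.

> **Algorithm 1.** Start with the partition of $\mathcal X$ into singletons. While there is more than one part:
>
> 1. Find a certificate for each part that does not yet have one. If some part has none, **reject**.
> 2. Draw an arc $B\to B'$ whenever $\nu^B(B')>0$.
> 3. Choose a strongly connected component with no outgoing arc, and merge its parts.
>
> When one part remains, **accept**.

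**Theorem 2.** *Algorithm 1 solves at most $2|\mathcal X|-2$ linear programs, and accepts if and only if $A$ is anchored. In particular, anchoring is decidable in polynomial time for rational matrices.*

### C. Random walk mechanisms

Let $P$ be an irreducible Markov matrix on $\mathcal X$ and let $0<\lambda<1$. A user starts the chain at her secret, stops before each step with probability $1-\lambda$, and reports her position. The resulting mechanism is
$$A=(1-\lambda)\sum_{n\ge0}\lambda^nP^n. \tag{1}$$

**Proposition 1.** *Every mechanism of the form (1) is anchored, and all its MLEs are supported on the reported values.*

The uniform matrix $P$ with $\lambda=k/(k-1+e^\epsilon)$ gives $k$-RR. The simple random walk on $\mathbb Z$ with $\lambda=1/\cosh\epsilon$ gives the geometric mechanism, whose truncated version follows by restriction and rescaling of columns. Thus the three unique MLEs on the reported values found in [1, Section VIII] are also the unique MLEs on the whole space.

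For the simple random walk on $\mathbb Z^d$, formula (1) defines the *walk noise* $f_\lambda=(1-\lambda)G_\lambda$, which is isotropic and anchored.

## V. The price of anchoring on grids

### A. The Pólya threshold

**Theorem 3 (Threshold).** *For every $d\ge1$, an isotropic, anchored, $\epsilon$-private noise on $\mathbb Z^d$ exists if and only if*
$$\epsilon>\log(1/p_d).$$

The theorem makes no assumption on utility. At or below the threshold, adding more noise does not help.

The impossibility proof tests the mechanism on data in which the origin is never reported and every other $z$ has frequency proportional to $f(z)^2$. To keep the MLE away from the origin, the noise must have small Dirichlet energy along some lattice vector. Transience bounds that energy from below.

### B. The plane

In the plane every privacy level is attainable, but at an exponential price.

**Theorem 4 (Planar cost).** *Let $\epsilon\le\epsilon_0$. Every isotropic, anchored, $\epsilon$-private noise on $\mathbb Z^2$ satisfies*
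$$\max_xf(x)=f(0)\le C\,\epsilon^{-1}e^{-\pi/\epsilon},$$
*and has expected displacement at least $c\sqrt\epsilon\,e^{\pi/(2\epsilon)}$.*

*Conversely, for a suitable $\lambda$ the walk noise is $\epsilon$-geo-indistinguishable, satisfies $f_\lambda(0)\ge c\,\epsilon^{-1}e^{-\pi/\epsilon}$, and has expected displacement at most $Ce^{\pi/(2\epsilon)}$.*

For comparison, the planar geometric mechanism has $f(0)=\Theta(\epsilon^2)$ and expected displacement $\Theta(1/\epsilon)$.

### C. Noise without symmetry

Skewing or stretching the noise does not remove either obstruction.

**Theorem 5.** *Let $f$ be any anchored, $\epsilon$-private noise on $\mathbb Z^d$.*

1. *If $d=2$ and $\epsilon\le\epsilon_0$, then $\max f\le e^{-c/\epsilon}$.*
2. *If $d\ge3$, then $\epsilon\ge c\log d$.*

Both bounds are optimal up to the value of $c$, by Theorems 3 and 4 and the inequality $p_d\ge1/(2d)$.

### D. The role of additivity

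The lower bounds need some hypothesis such as additivity, because a mechanism can give up resolution. Let $m=\lceil1/\epsilon\rceil$. Round each planar coordinate, randomly and without bias, to an adjacent multiple of $m$. Then apply the $(\log2)$-private walk noise on $m\mathbb Z^2$.

The columns of this mechanism are bilinear interpolations of the coarse columns. So condition 3 holds, and adjacent rows differ by a factor at most $1+1/m\le e^\epsilon$. The displacement is $O(m)$. However, the reports depend only on the rounded location, so the distribution on the fine grid is not identifiable.

## VI. Searching near the reported values

One can relax anchoring by allowing a neighborhood of the reports. We study this for additive noise with a density $f$ on $\mathbb R^d$, where $(\theta A)_z=\int f(z-x)\,\theta(dx)$. Call $f$ *$r$-anchored* if, for all data, some MLE is supported within distance $r$ of the reported values.

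**Corollary 1.** *For $d\ge2$, no geo-indistinguishable density on $\mathbb R^d$ is $0$-anchored.*

**Theorem 6 (Search radius).** *Consider radial, $\epsilon$-geo-indistinguishable densities on $\mathbb R^d$.*

1. *The Laplace density $f\propto e^{-\epsilon|x|}$ is $\frac{d-1}{\epsilon}$-anchored.*
2. *If $d\ge3$ and $f$ is $r$-anchored, then $r\ge c_d/\epsilon$.*
3. *If $d=2$ and $0<r\le1/\epsilon$, the least expected displacement of an $r$-anchored density lies between $c\,r\,e^{c/(\epsilon r)}$ and $C\,r\,e^{4/(\epsilon r)}$.*

So under planar Laplace noise it suffices to search the discs of radius $1/\epsilon$ around the reports. No radial noise with displacement $O(1/\epsilon)$ allows a radius $o(1/\epsilon)$.

## VII. Related work

The description of mixture MLEs by a gradient function is due to Lindsay [10]. Restricting the components of a mixture to the data points is used as an approximation in exemplar-based clustering [19].

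Condition 3 of Theorem 1 is Frostman's maximum principle [13], and its equivalence with condition 4 is a classical type of duality argument. Choquet and Deny [14] studied potential theory on finite sets. Convolution kernels obeying the principle were studied by Choquet [15], and by Beurling and Deny through quotients of negative definite functions [16]. That the kernels (1) obey it is standard [20]. The walk noise is a lattice version of the multivariate Laplace law obtained from geometric sums [21]. Our contribution is the equivalence with likelihood estimation, the algorithm, and the extremal results under a privacy constraint.

Kesten [17] and Bretagnolle [18] showed that Lévy processes in dimension two or more do not hit points, apart from degenerate cases. The proof of Theorem 5 contains a quantitative lattice analogue, uniform over all step distributions. Part 1 of Theorem 6 carries the second-derivative argument of [6] to higher dimensions.

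## VIII. Conclusion

Running the IBU on the reported values is exact precisely when the mechanism obeys the maximum principle. For additive metric privacy this is free on the line, exponentially expensive in the plane, and impossible at high privacy in higher dimensions.

Our exact constants, $\log(1/p_d)$ and $\pi$, are proved for isotropic noise. We do not know whether they hold without symmetry. Another direction is to find the corresponding trade-off for non-additive mechanisms, where resolution has to be counted along with displacement.

## Appendix

### A. Proofs for Section IV

The first two lemmas also hold, with the same proofs, for bounded, continuous, positive densities on $\mathbb R^d$.

**Lemma 1 ([10]).** *Let $\theta$ be a distribution on $T\subseteq\mathcal X$, and put $\mu_z=q_z/(\theta A)_z$. Then $\theta$ maximizes $L$ among the distributions on $T$ if and only if $U_\mu\le1$ on $T$. In that case $\theta$ is supported on $\{U_\mu=1\}$.*

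*Proof.* By Jensen's inequality, $L(\phi)-L(\theta)\le\log\sum_x\phi_xU_\mu(x)$, which gives sufficiency. The derivative of $L$ from $\theta$ towards $\delta_x$ is $U_\mu(x)-1$, which gives necessity. The last claim follows from $\sum_x\theta_xU_\mu(x)=1$. ∎

**Lemma 2.** *Let $S$ be finite, and let $T$ be finite (or compact in $\mathbb R^d$). Suppose that every empirical distribution with support $S$ has an MLE supported on $T$. Then $U_\mu\le\max_TU_\mu$ everywhere, for every $\mu$ with support $S$.*

*Proof.* Fix a secret $x$. The entries $a_{yz}$ with $y\in T\cup\{x\}$ and $z\in S$ lie between two positive constants. So the suprema of $L$ over the distributions on $T$, and on $T\cup\{x\}$, are continuous in $q$. They agree for rational $q$ with support $S$, hence for all $q$ with support $S$.

Let $x_0$ maximize $U_\mu$ on $T$, and scale $\mu$ so that $U_\mu(x_0)=1$. Then $q_z=a_{x_0z}\mu_z$ is a distribution with support $S$, and $q_z/(\delta_{x_0}A)_z=\mu_z$. By Lemma 1, $\delta_{x_0}$ is optimal on $T$. It is therefore optimal on $T\cup\{x\}$, and Lemma 1 gives $U_\mu(x)\le1$. ∎

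**Proof of Theorem 1.** The IBU started at $q$ converges in likelihood to the maximum over the distributions on $S$, and this maximum is attained. Hence 1 and 2 are equivalent. Lemma 2 with $T=S$ shows that 1 implies 3.

Assume 3, and let $\nu,\mu$ range over the distributions on $S$. By the minimax theorem,
$$\max_\nu\min_\mu\sum_{z\in S}\big((\nu A)_z-a_{xz}\big)\mu_z=\min_\mu\Big(\max_SU_\mu-U_\mu(x)\Big)\ge0,$$
which is 4.

Assume 4, and let $\nu^x$ be the distribution it assigns to $x$. For every $\theta$, the distribution $\sum_x\theta_x\nu^x$ is supported on $S$ and has likelihood at least $L(\theta)$. This gives 1. ∎

**Proof of Theorem 2.** Every part has an arc to a different part, so each chosen component $\mathcal K$ contains at least two parts. Hence the algorithm terminates and creates at most $2|\mathcal X|-2$ parts other than $\mathcal X$.

We use the following observation. Suppose that $\varphi:\mathcal K\to\mathbb R$ is maximal at $B$ and that
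$$\varphi(B)\le\sum_{B'\in\mathcal K}\nu^B(B')\varphi(B'). \tag{2}$$
Then $\varphi$ is also maximal at every successor of $B$.

*Every part is a block.* Assume this for the parts in $\mathcal K$, and fix $z$ outside their union. Let $\varphi(B)$ be the common value of $a_{xz}$ for $x\in B$. The certificates give (2) for all $B\in\mathcal K$, so $\varphi$ is constant by strong connectivity. Thus the union is a block.

*Rejection is correct.* If $A$ is anchored, condition 4 with $S=\mathcal X\setminus B$ and any $x\in B$ gives a certificate for the block $B$.

*Acceptance is correct.* Fix $\mu$ with support $S$. We claim that, on every part that meets $S$, the maximum of $U_\mu$ is attained in $S$. This holds for singletons.

Suppose that the union of $\mathcal K$ meets $S$, and put $\varphi(B)=\max_BU_\mu$. If $B\cap S=\emptyset$, the certificate gives $U_\mu(x)\le\sum_y\nu^B_yU_\mu(y)$ for $x\in B$, and hence (2). Follow a path from a maximizer of $\varphi$ until it first reaches a part that meets $S$. By the observation, $\varphi$ is maximal at that part, and the claim follows by induction. For the part $\mathcal X$, the claim is condition 3. ∎

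**Proof of Proposition 1.** The potential $U_\mu$ is bounded and positive, and satisfies $U_\mu=(1-\lambda)\mu+\lambda PU_\mu$. Outside the support of $\mu$ it is therefore at most $\lambda\sup U_\mu$. So its supremum is attained on that support and nowhere else. Theorem 1 and Lemma 1 give both claims. ∎

### B. Energy estimates

For an anchored, $\epsilon$-private noise $f$ on $\mathbb Z^d$, write
$$\alpha=e^{-\epsilon},\qquad h=f/f(0),\qquad h_0=h-\delta_0 .$$
Condition 3 with $\mu=\delta_0$ gives $h\le1$, and privacy gives $h(x)\ge\alpha^{\|x\|_1}$. For summable $w:\mathbb Z^d\to\mathbb R$, put
$$\mathcal E_v(w)=\frac12\sum_x\big(w(x)-w(x-v)\big)^2=\sum_xw(x)\big(w(x)-w(x-v)\big).$$

**Lemma 3.** *There is $v\ne0$ with $\mathcal E_v(h_0)\le h(v)$, or equivalently $\mathcal E_v(h)\le1-h(-v)$.*

*Proof.* Let $U(x)=\sum_zh_0(z)h(z-x)$. Applying condition 3 to the finite truncations of $h_0$ gives $\sup_{v\ne0}U(v)\ge U(0)>0$. The supremum is attained, because $U$ vanishes at infinity. At a maximizer $v$,
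$$\sum_zh_0(z)^2=U(0)\le U(v)=\sum_zh_0(z)h_0(z-v)+h(v).$$
This is the first inequality. The second follows from the identity $\mathcal E_v(h)=\mathcal E_v(h_0)+1-h(v)-h(-v)$. ∎

Given linearly independent $v_1,\dots,v_d\in\mathbb Z^d$ generating a lattice $\Lambda$, put $\mathcal E_\Lambda=\frac1d\sum_i\mathcal E_{v_i}$. For the standard basis we write $\mathcal E$. Each coset of $\Lambda$ is a copy of $\mathbb Z^d$, and $\mathcal E_\Lambda(w)$ is the sum of the energies $\mathcal E$ of the restrictions of $w$ to the cosets.

For $d\ge3$, let $G_\Lambda$ be the Green function of the walk with uniform steps $\pm v_i$, and write $p=p_d$. This walk is a copy of the simple random walk, and can reach $0$ only from one of the points $\pm v_i$. Hence
$$G_\Lambda(0)=\frac1{1-p},\qquad G_\Lambda(x)\le G_\Lambda(\pm v_i)=\frac p{1-p}\quad(x\ne0). \tag{3}$$

From now on, integrals in $\omega$ are over $[-\pi,\pi]^d$ with normalized measure, and $\hat w(\omega)=\sum_xw(x)e^{-i\omega\cdot x}$.

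**Lemma 4.** *Let $d\ge3$, let $w$ be summable, and let $\nu$ be real and finitely supported. Then*
$$\Big(\sum_xw(x)\nu_x\Big)^2\le\mathcal E_\Lambda(w)\sum_{x,y}\nu_x\nu_yG_\Lambda(x-y).$$
*The inequality is strict if $w\ne0$ and $\sum_x\nu_x\ne0$.*

*Proof.* Put $\psi(\omega)=1-\frac1d\sum_i\cos(v_i\cdot\omega)$. The two factors on the right are $\int\psi|\hat w|^2$ and $\int|\hat\nu|^2/\psi$, so the inequality follows from Parseval and Cauchy–Schwarz.

If equality holds and $\hat\nu(0)\ne0$, then $\psi\hat w=\kappa\hat\nu$ for some constant $\kappa$. By continuity this holds everywhere. Taking $\omega=0$ gives $\kappa=0$, so $w=0$. ∎

**Lemma 5.** *If $w:\mathbb Z^2\to\mathbb R$ is supported on a set $D$ of size $N\ge1$, then*
$$\max_xw(x)^2\le\Big(\frac1\pi\log N+3\Big)\mathcal E(w).$$

*Proof.* Let $P_D$ be the transition matrix of the simple random walk restricted to $D$. The matrix $I-P_D$ is positive definite and $\mathcal E(w)=\langle w,(I-P_D)w\rangle$. By Cauchy–Schwarz, for $x\in D$,
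$$w(x)^2\le\mathcal E(w)\,(I-P_D)^{-1}(x,x)=\mathcal E(w)\sum_{k\ge0}P_D^{2k}(x,x).$$
For $1\le k\le N$, use $P_D^{2k}(x,x)\le1/(\pi k)$. For $k>N$, split at time $k$ to get $P_D^{2k}(x,x)\le N/k^2$. The series is therefore at most $1+\frac1\pi(1+\log N)+1$. ∎

### C. Proof of Theorem 3

*Existence.* Let $\tau$ be the hitting time of $0$ by the simple random walk. Then
$$h_\lambda(x):=G_\lambda(x)/G_\lambda(0)=\mathbf E_x\lambda^\tau .$$
Going from $x+y$ to $0$ by way of $y$, the strong Markov property gives
$$h_\lambda(x+y)\ge h_\lambda(x)h_\lambda(y). \tag{4}$$
For $\mathbf e\in\mathcal N$, the value $h_\lambda(\mathbf e)$ increases continuously from $0$ to $p_d$ as $\lambda$ goes from $0$ to $1$. If $\alpha<p_d$, choose $\lambda$ with $h_\lambda(\mathbf e)=\alpha$. Then $f_\lambda$ is $\epsilon$-private by (4), and anchored by Proposition 1.

*Impossibility.* Suppose that $f$ is isotropic, anchored and $\epsilon$-private, with $\alpha\ge p=p_d$. Then $d\ge3$. We have
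$$\frac1{2d}\le p\le\frac12 .$$
The lower bound counts returns in two steps. For the upper bound, $1-\frac1d\sum_i\cos\omega_i$ is an average of the corresponding functions of three coordinates. By Jensen's inequality, $G_1(0)$ is at most its three-dimensional value, so $p\le p_3$.

Take $v$ from Lemma 3 and put $b=h(v)$. Let $v_1,\dots,v_d$ be any linearly independent images of $v$ under the symmetries of the grid. By isotropy,
$$\mathcal E_\Lambda(h_0\mathbf 1_\Lambda)+\mathcal E_\Lambda(h\mathbf 1_{\Lambda^c})=\mathcal E_\Lambda(h_0)\le b. \tag{5}$$

Let $\sigma$ be uniform on $\{\pm v_i\}$, and put $\nu=\sigma-p\delta_0$. Then $G_\Lambda*\nu=(1-p)G_\Lambda-\delta_0$. By (3), this function equals $0$ at the origin and $p$ at each $\pm v_i$. So the double sum in Lemma 4 equals $p$, and
$$\mathcal E_\Lambda(h_0\mathbf 1_\Lambda)>b^2/p. \tag{6}$$

If $v\in\mathcal N$, then (5) and (6) give $\alpha\le b<p$, a contradiction.

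If $v\notin\mathcal N$, we can choose the $v_i$ so that $\Lambda\cap\mathcal N=\emptyset$. To see this, assume by isotropy that $v$ has nonnegative coordinates.

- If the coordinates are not all equal, their permutations span $\mathbb R^d$. Choose the $v_i$ among these. Every vector of $\Lambda$ then has coordinate sum divisible by $\|v\|_1\ge2$.
- If they are all equal, the sign changes of $v$ span $\mathbb R^d$. Choose the $v_i$ among these. The coordinates of every vector of $\Lambda$ then have a common parity.

Now apply Lemma 4 to $w=h\mathbf 1_{\Lambda^c}$ and $\nu=\mathbf 1_{\mathcal N}$. By (3),
$$\mathcal E_\Lambda(h\mathbf 1_{\Lambda^c})\ge\frac{(2d\alpha)^2(1-p)}{2d\,\big(1+(2d-1)p\big)}\ge\frac{dp^2}{(4d-1)p}>\frac p4 .$$
The middle step uses $\alpha\ge p$, $1-p\ge\frac12$ and $1\le2dp$. With (5) and (6), this gives $b>b^2/p+p/4\ge b$, a contradiction. ∎

### D. Proof of Theorem 4

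*Lower bound on the noise.* Take $v=(v',v'')$ from Lemma 3, with $v',v''\ge0$ by isotropy, and put $m=v'+v''$. Let $\Lambda$ be generated by $v$ and $(-v'',v')$. Then
$$\mathcal E_\Lambda(h)\le1-h(v)\le1-\alpha^m .$$

Choose a monotone lattice path $y_0=0,\dots,y_m=v$. Put $J=\lfloor m/2\rfloor$ and $x_j=y_j-y_J$ for $0\le j<m$. Two of these points differ by a nonzero vector shorter than $v$, so they lie in different cosets of $\Lambda$. Moreover, $h(x_j)\ge b_j:=\alpha^{|j-J|}$.

Put $B=\sum_jb_j^2$. Summing geometric series gives
$$(1-\alpha^2)B=\begin{cases}(1+\alpha^2)(1-\alpha^m)&m\text{ even},\\ 1+\alpha^2-2\alpha^{m+1}&m\text{ odd}.\end{cases}$$
Both expressions are at least $(1+\alpha^2)(1-\alpha^m)$. Since $(1-\alpha^2)/(1+\alpha^2)=\tanh\epsilon\le\epsilon$, we obtain
$$\mathcal E_\Lambda(h)\le\epsilon B .$$
We also have $\sum_jb_j\le2\sum_{i=0}^J\alpha^i\le4\sum_{i=0}^J\alpha^{2i}\le4B$.

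Let $w=(h-\epsilon)_+$, and let $N$ be the size of its support. Truncation does not increase energy. Apply Lemma 5 on the coset of each $x_j$, and use $(b-\epsilon)_+^2\ge b^2-2\epsilon b$:
$$(1-8\epsilon)B\le\sum_jw(x_j)^2\le\Big(\frac1\pi\log N+3\Big)\epsilon B .$$
Thus $N\ge e^{\pi/\epsilon-11\pi}$. As $1/f(0)=\sum_xh(x)\ge\epsilon N$, the bound on $f(0)$ follows.

A disc of radius $\rho\ge1$ contains at most $9\rho^2$ lattice points. With $\rho=(18f(0))^{-1/2}$, the displacement therefore exceeds $\rho$ with probability at least $\frac12$. This gives the bound on its expectation.

*Size of the walk noise.* Choose $\lambda$ with $h_\lambda(\mathbf e)=\alpha$. The identity $G_\lambda(0)=1+\lambda G_\lambda(\mathbf e)$ and the expansion of $s_{2k}(0)$ give
$$\frac1{1-\lambda\alpha}=G_\lambda(0)=\frac1\pi\log\frac1{1-\lambda}+O(1). \tag{7}$$
Since $\alpha=\mathbf E_{\mathbf e}\lambda^\tau\le\lambda$, the left side is at least $1/(2\epsilon)$. So $1-\lambda=O(e^{-\pi/(2\epsilon)})$, and the left side is in fact $1/\epsilon+O(1)$. Using (7) again, $1-\lambda=\Theta(e^{-\pi/\epsilon})$.

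Therefore $f_\lambda(0)=(1-\lambda)G_\lambda(0)=\Theta(\epsilon^{-1}e^{-\pi/\epsilon})$. The mean squared displacement equals the mean number of steps, $\lambda/(1-\lambda)$. So the expected displacement is $O(e^{\pi/(2\epsilon)})$.

*Geo-indistinguishability.* Put $\gamma=-\log h_\lambda$, which is subadditive by (4). It suffices to prove $\gamma(y)\le\epsilon|y|$ for $y_1\ge y_2\ge0$.

We have $\gamma(1,0)=\epsilon$. As $\epsilon\to0$, $G_\lambda(0)\to\infty$, so Section II-C gives
$$\gamma(1,1)/\epsilon\to4/\pi<\sqrt2,\qquad\gamma(2,1)/\epsilon\to8/\pi-1<2 .$$
For small $\epsilon$, there are two cases.

- If $y_1\ge2y_2$, write $y=(y_1-2y_2)(1,0)+y_2(2,1)$. Then $\gamma(y)\le\epsilon y_1$.
- Otherwise, write $y=(2y_2-y_1)(1,1)+(y_1-y_2)(2,1)$. Since $2<3/\sqrt2$, we get $\gamma(y)\le\epsilon(y_1+y_2)/\sqrt2$.

Both bounds are at most $\epsilon|y|$. ∎

### E. Proof of Theorem 5

We first need a dilation inequality that holds for every random walk, including walks with drift.

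**Lemma 6.** *Let $\xi$ be any random vector in $\mathbb Z^d$, let $0<\lambda<1$, and put $\Phi(\omega)=\operatorname{Re}\,(1-\lambda\mathbf Ee^{i\omega\cdot\xi})^{-1}$. For every even $K\ge2$,*
$$0<\Phi(\omega)\le C_0K\sum_{k=K}^{2K}\Phi(k\omega),\qquad C_0=4608 .$$

*Proof.* Let $\zeta$ equal $e^{i\omega\cdot\xi}$ with probability $\lambda$ and $0$ otherwise, the choice being independent of $\xi$. For $k\ge1$, put $\psi_k=\mathbf E(1-\zeta^k)$ and $r_k=\operatorname{Re}\psi_k>0$. Then $\Phi(k\omega)=r_k/|\psi_k|^2$. Let $M=\max_{1\le k\le2K}r_k$.

Since $|\zeta|\le1$, we have $\mathbf E|1-\zeta^k|^2\le2r_k$. Apply Cauchy–Schwarz to the identity
$$1-\zeta^k=k(1-\zeta)-(1-\zeta)\sum_{j=1}^{k-1}(1-\zeta^j).$$
For $k\le2K$, this gives
$$|\psi_k|\le k|\psi_1|+2k\sqrt{r_1M}\le3k|\psi_1|\sqrt{M/r_1},$$
where we used $r_1\le M$ and $r_1\le|\psi_1|$. Consequently,
$$\Phi(k\omega)\ge\frac{r_k}{36K^2M}\,\Phi(\omega). \tag{8}$$

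Now $r_k=1-\lambda+\frac\lambda2\mathbf E|1-e^{ik\omega\cdot\xi}|^2$. This formula extends $r$ to an even function on $\mathbb Z$, whose square root is subadditive by Minkowski's inequality.

Put $\Sigma=\sum_{k=K}^{2K}r_k$. For $0\le j\le K/2$, sum the inequality $r_j\le2r_k+2r_{k+j}$ over $K\le k<3K/2$. This yields $r_j\le8\Sigma/K$. Every $j\le2K$ is a sum of four such indices, so $M\le128\Sigma/K$. Summing (8) over $K\le k\le2K$ finishes the proof. ∎

*Step 1: a walk attached to the noise.* Apply condition 4 with $x=0$ and $S=\{z:0<|z|\le R\}$, and let $R\to\infty$. Along a subsequence, the distributions $\nu$ converge pointwise to a measure $\nu$ on $\mathbb Z^d\setminus\{0\}$ of mass at most $1$. Since $h$ vanishes at infinity,
$$h(z)\le\sum_y\nu_yh(z-y)\qquad(z\ne0).$$
In particular $\nu\ne0$, and normalizing it preserves the inequality.

Consider the walk whose step $\xi$ equals $-y$ with probability $\nu_y$. Let $\tau$ be its hitting time of $0$. For $0<t<1$, let $T_t$ be its exit time from the finite set $\{h>t\}$. This time has finite mean because $\xi\ne0$. Along the walk, $h$ is a bounded submartingale until time $\tau$. Optional stopping at $\min(\tau,T_t)$ gives
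$$(1-t)\Pr\nolimits_{\mathbf e}(T_t<\tau)\le1-h(\mathbf e)\le1-\alpha\qquad(\mathbf e\in\mathcal N). \tag{9}$$

*Step 2: a spectral measure.* For $0<\lambda<1$, put $u(x)=\mathbf E_x\lambda^\tau$, with $\lambda^\infty=0$. Let $g_\lambda$ be the sum over $n\ge0$ of $\lambda^n$ times the $n$-step return probability. Then
$$F(\omega):=\sum_xu(x)\cos(\omega\cdot x)=\Phi(\omega)/g_\lambda .$$
So $\mathsf m(d\omega)=F(\omega)\,d\omega$ is a probability measure, and $F\le\sum_xu(x)$. With $\beta=\min_{\mathcal N}u$, we have
$$\int\cos\omega_i\,d\mathsf m\ge\beta\qquad(1\le i\le d). \tag{10}$$
Suppose that $kB\subseteq B'\subseteq[-\pi,\pi]^d$ for all $K\le k\le2K$. Lemma 6 and a change of variables give
$$\mathsf m(B)\le2C_0K^{2-d}\,\mathsf m(B'). \tag{11}$$

*Step 3: the case $d\ge3$.* Take $K=4C_0$. By (11), the cube $\{\|\omega\|_\infty\le\pi/(2K)\}$ has measure at most $\frac12$. Outside it, $\sum_i(1-\cos\omega_i)\ge1-\cos(\pi/(2K))$. With (10), this gives $\beta\le1-c/d$.

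For a second bound, note that $F(k\omega)$ is invariant under shifting one coordinate by $2\pi/k$. For $k\ge2$ and $i\ne j$, it follows that $\int\cos\omega_i\cos\omega_j\,F(k\omega)\,d\omega=0$. Jensen's inequality and Lemma 6 with $K=2$ now give
$$(d\beta)^2\le\int\Big(\sum_i\cos\omega_i\Big)^2d\mathsf m\le6C_0d .$$

Letting $t\to0$ in (9) shows that $\Pr_{\mathbf e}(\tau<\infty)\ge\alpha$. Hence $\lim_{\lambda\uparrow1}\beta\ge\alpha$, and
$$\epsilon\ge\max\Big\{\frac cd,\ \frac12\log\frac d{6C_0}\Big\}.$$
This proves part 2.

*Step 4: the case $d=2$.* Assume $\epsilon\le\frac12$. Let $D=\{h>\frac12\}$ and $N=|D|\le2/f(0)$. Let $P_D$ be the transition matrix of the walk restricted to $D$, and put $G_D=\sum_nP_D^n$. Let $\Gamma=G_D(x_0,x_0)$ be its largest diagonal entry.

Every entry satisfies $G_D(x,y)\le G_D(y,y)\le\Gamma$, so $\mathbf E_xT_{1/2}\le N\Gamma$. Choose $1-\lambda=\epsilon/(N\Gamma)$. By (9),
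$$1-u(\mathbf e)\le\Pr\nolimits_{\mathbf e}(T_{1/2}<\tau)+(1-\lambda)\mathbf E_{\mathbf e}T_{1/2}\le3\epsilon .$$
Next, $\sum_nnP_D^n(x_0,x_0)\le G_D^2(x_0,x_0)\le N\Gamma^2$. Using $\lambda^n\ge1-n(1-\lambda)$, we get
$$g_\lambda\ge\sum_n\lambda^nP_D^n(x_0,x_0)\ge(1-\epsilon)\Gamma .$$
Therefore
$$F\le\sum_xu(x)=\frac1{(1-\lambda)g_\lambda}\le\frac4{\epsilon f(0)} . \tag{12}$$

Let $B'=\{\pi/4<\|\omega\|_\infty\le\pi\}$. By (10), $\mathsf m(B')\le6\epsilon/(1-\cos\frac\pi4)\le21\epsilon$.

Each annulus $B_j=\{2^{-j-1}\pi<\|\omega\|_\infty\le2^{-j}\pi\}$ has measure at most $42C_0\epsilon$. For $j\le1$, this holds because $B_j\subseteq B'$. For $j\ge2$, apply (11) with $K=2^{j-1}$. Summing over $j<J$ and using (12) on the remaining square,
$$1\le42C_0\epsilon J+4^{-J}\frac4{\epsilon f(0)} .$$
With $J=\lfloor1/(84C_0\epsilon)\rfloor$, this gives $f(0)\le8\cdot4^{-J}/\epsilon$. Part 1 follows for small $\epsilon$. ∎

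### F. Proofs for Section VI

A geo-indistinguishable density is positive, bounded and Lipschitz, and it vanishes at infinity. An MLE always exists. Indeed, the vectors $((\theta A)_z)_{z\in S}$ obtained from measures $\theta$ of mass at most $1$ form a compact set, and a maximizer must have full mass.

**Proof of Corollary 1.** Suppose that $f$ is $\epsilon$-geo-indistinguishable and $0$-anchored. Comparing $f$ with its averages on cubes of side $s$ gives
$$\sum_{y\in\mathbb Z^d}f(sy)\le e^{\epsilon s\sqrt d}s^{-d}.$$
So $f_s(y)\propto f(sy)$ is an $\epsilon s$-private noise with $f_s(0)\ge f(0)s^de^{-\epsilon s\sqrt d}$. It satisfies condition 3 by Lemma 2, and is therefore anchored. As $s\to0$, this contradicts Theorem 5. ∎

**Proof of Theorem 6.**

*Constructions.* Suppose that $f$ is smooth with $\Delta f>0$ on $\{|x|>r\}$. Then no potential has a maximum at distance more than $r$ from the support of its weights. By Lemma 1, $f$ is $r$-anchored. Part 1 follows from
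$$\Delta e^{-\epsilon|x|}=\Big(\epsilon^2-\frac{(d-1)\epsilon}{|x|}\Big)e^{-\epsilon|x|}.$$

For the upper bound in part 3, put $R=re^{4/(\epsilon r)}$ and
$$f(x)\propto g(\max\{|x|,r\}),\qquad g(t)=\log\big(1+(R/t)^4\big).$$
The function $g$ is strictly convex in $\log t$, so in the plane $\Delta f>0$ for $|x|>r$. From $y/(1+y)\le\min\{1,\log(1+y)\}$, we get
$$\frac{|g'(t)|}{g(t)}\le\frac4{t\max\{1,g(t)\}}\le\frac4{r\log(R/r)}=\epsilon\qquad(t\ge r).$$
The second inequality uses $g(t)\ge2\log(R/r)$ when $t\le\sqrt{rR}$, and $\sqrt{R/r}\ge\log(R/r)$ otherwise. So $f$ is $\epsilon$-geo-indistinguishable. Before normalization, its mass is at least $\pi R^2\log2$ and its first moment is at most $CR^3$. Its expected displacement is thus at most $CR$.

*Lower bounds.* We may assume $0<r\le1/\epsilon$, since an $r$-anchored density remains so when $r$ increases. Put $h=f/\sup f$ and
$$U(x)=\int_{|z|\ge2r}h(z)h(z-x)\,dz .$$
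This is a uniform limit of potentials of finitely supported weights on $\{|z|\ge2r\}$. Lemma 2, with $T$ the closed $r$-neighborhood of each support, gives $U(0)\le\sup_{|v|\ge r}U(v)$. The supremum is attained at some $v$, because $U$ is continuous and vanishes at infinity.

Put $\ell=\min\{|v|,1/\epsilon\}\ge r$. Since $U(0)\le U(v)$ and $h(z)-h(z-v)\le\epsilon\ell$,
$$\frac12\int\big(h(z)-h(z-v)\big)^2dz\le\int_{|z|<2r}h(z)\big(h(z)-h(z-v)\big)\,dz\le C_dr^d\epsilon\ell .$$
By radial symmetry, the same bound holds for every vector of length $|v|$.

Let $Q$ be the axis-parallel cube of side $\ell$ centered at a maximizer of $h$. For $y\in Q$, define the summable function $w_y(n)=h(y+|v|n)$ on $\mathbb Z^d$. Then $w_y(0)\ge b:=e^{-\sqrt d/2}$. The translates $Q+|v|n$ do not overlap, so $\int_Q\mathcal E(w_y)\,dy\le C_dr^d\epsilon\ell$. By Markov's inequality, on a set $Q'\subseteq Q$ of volume at least $\ell^d/2$,
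$$\mathcal E(w_y)\le2C_dr^d\epsilon\ell^{1-d}\le2C_d\,\epsilon r .$$

If $d\ge3$, Lemma 4 with $\nu=\delta_0$ gives $\mathcal E(w_y)\ge(1-p_d)b^2$. This proves part 2.

If $d=2$, apply Lemma 5 to $(w_y-b/2)_+$ for $y\in Q'$. It shows that $w_y>b/2$ at no fewer than $c\,e^{c/(\epsilon r)}$ points. Integrating over $Q'$,
$$\frac1{\sup f}=\int h\ge c\,r^2e^{c/(\epsilon r)} .$$
A disc of radius $(2\pi\sup f)^{-1/2}$ has probability at most $\frac12$. The lower bound in part 3 follows. ∎
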